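# A Bregman Projection Algorithm for Fixed Point and Equilibrium Problems beyond Quasi-Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinking projection algorithm is studied for an arbitrary family of monotone equilibrium problems and multi-valued Bregman $k$-quasi-pseudocontractions with a common solution in a reflexive Banach space. The constant $k$ may exceed one. Strong convergence to the Bregman-nearest solution is proved if each mapping is closed with $k<1$, or is $L$-Lipschitz with $k$ below a bound determined by $L$ and the geometry; $(k-1)(L-1)<1$ always suffices. The Bregman function is strongly coercive, Gâteaux differentiable and bounded on bounded sets. It also satisfies a local convexity condition, which we strengthen to uniform convexity and smoothness on bounded sets for multi-valued mappings with $k\ge1$. On the positive cone of $\ell^q$, $2\le q<\infty$, with the function $\|\cdot\|^q/q$ and $L>1$, the bound is
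$$k<\frac{(q-1)(L^q-1)}{(q-1)L^q-qL^{q-1}+1},$$
and it is exact: when it fails, no deterministic method converges, even weakly, for all mappings in the class.

*2020 Mathematics Subject Classification.* Primary 47H10, 47J26; Secondary 90C33.

*Keywords.* Bregman projection, equilibrium problem, fixed point, quasi-pseudocontraction, sharp threshold.

## 1. Introduction-Preliminaries

Many problems in optimization and game theory ask for a point that is fixed by several mappings and solves several equilibrium problems. Projection algorithms approximate such a point in norm when each mapping satisfies a contractivity inequality with a constant $k<1$. This paper asks how large $k$ can be.

Let $E$ be a real reflexive Banach space and let $C\subset E$ be closed and convex, with more than one point. The Bregman distance of a convex Gâteaux differentiable function $f:E\to\mathbb R$ is
$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$
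It satisfies the three point identity
$$D_f(z,u)=D_f(z,v)+D_f(v,u)+\langle z-v,\nabla f(v)-\nabla f(u)\rangle. \tag{1}$$

The function $f$ is *strongly coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *totally convex on bounded sets* if $\inf\{D_f(y,x):x\in B,\ \|y-x\|=s\}>0$ for every bounded set $B$ and every $s>0$. In that case, $D_f(y_n,x_n)\to0$ implies $\|y_n-x_n\|\to0$ whenever $\{x_n\}$ is bounded [6, Lemma 2.1.2].

We always assume the first condition below, and use the second only where stated.

**(F)** $f$ is convex, Gâteaux differentiable, strongly coercive and bounded on bounded sets, and $D_f(x,y_n)\to0$ implies $y_n\to x$.

**(U)** $f$ is totally convex on bounded sets, and $\nabla f$ is uniformly continuous on bounded sets.

Let $CB(C)$ denote the nonempty closed bounded subsets of $C$, with the Hausdorff metric $H$. For $T:C\to CB(C)$, put $F(T)=\{p\in C:p\in Tp\}$. The mapping $T$ is *closed* if its graph is norm closed, and *$L$-Lipschitz* if $H(Tx,Ty)\le L\|x-y\|$ for all $x,y\in C$. For $k\ge0$, let $K_k(T)$ be the set of $p\in C$ such that
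$$D_f(p,u)\le D_f(p,x)+kD_f(x,u),\qquad \forall x\in C,\ u\in Tx. \tag{2}$$
By (1), this inequality is equivalent to
$$\langle p-x,\nabla f(x)-\nabla f(u)\rangle\le (k-1)D_f(x,u), \tag{3}$$
so $K_k(T)$ is closed and convex. We call $T$ a *Bregman $k$-quasi-pseudocontraction* if $\emptyset\ne F(T)\subset K_k(T)$. For $k<1$ these are the Bregman quasi-strict pseudocontractions, and the choice $x=p$ in (2) shows that $Tp=\{p\}$ at each fixed point.

For a bifunction $g:C\times C\to\mathbb R$, the solution set of the equilibrium problem of Blum and Oettli [5] is
$$EP(g)=\{x\in C:g(x,y)\ge0,\ \forall y\in C\}.$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [20]; see also [4, 15], whose treatment of nested projections we follow. Wang [22] studied Bregman quasi-strict pseudocontractions. Cho [7, Theorem 2.1] proved strong convergence for an arbitrary family of closed multi-valued mappings of this type, together with equilibrium problems. There $f$ is a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Later work covers Bregman demimetric, demigeneralized and other nonexpansive-type mappings [2, 17, 21]. These classes correspond to $k<1$. The value $k=1$ is classical for Lipschitz pseudocontractions in Hilbert spaces [14, 23].

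For $k>1$, the closest results we know concern a single operator $A=\mathrm{Id}-T$ in Euclidean space. There (3) is the weak Minty condition $\langle Ax,x-p\rangle\ge-\rho\|Ax\|^2$ of [10], with $\rho=(k-1)/2$. For $\Lambda$-Lipschitz $A$, Alacaoglu, Kim and Wright [1] obtained residual bounds when $\rho\Lambda<1$. As they record, this range was conjectured in [12] to be the limit for first-order methods.

In this article, Cho's result is extended past $k=1$. The admissible range is described by the modulus
$$\kappa(t)=\inf\left\{\frac{D_f(w,u)-D_f(w,v)}{D_f(v,u)}:\ w,u\in C,\ w\ne u,\ v=(1-t)w+tu\right\},\qquad 0\le t<1. \tag{4}$$
Theorem 2.1 accepts $L$-Lipschitz mappings with $k<\kappa(t)$ for some $t$ with $tL<1$, under (U) if they are multi-valued. As in [7], each mapping is evaluated once per step. Theorem 2.5 shows that this range is exact, among all deterministic methods, in $\ell^2$ and on the positive cone of $\ell^q$ for $q\ge2$.

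Our algorithm evaluates $T$ at an auxiliary point that tracks a resolvent of $\mathrm{Id}-T$. The use of a resolvent with a long enough step to offset nonmonotonicity comes from the Hilbert space theory [1, 8, 11]. The selection rule for multi-valued mappings is Nadler's [16].

The bifunctions are subject to the usual restrictions.

(R-1) $g(x,x)=0$ for all $x\in C$;

(R-2) $\limsup_{s\downarrow0}g(sz+(1-s)x,y)\le g(x,y)$ for all $x,y,z\in C$;

(R-3) $g(x,y)+g(y,x)\le0$ for all $x,y\in C$;

(R-4) $g(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

The first two lemmas collect standard facts.

**Lemma 1.1.** *Let $f$ satisfy (F).*

*(a) For each bounded $B\subset E$ there is $M$ such that $\|\nabla f(u)\|\le D_f(v,u)+M$ for all $v\in B$ and $u\in E$.*

*(b) $D_f$ is continuous on $E\times E$, and $D_f(x,y)>0$ for $x\ne y$.*

*(c) If $K\subset E$ is nonempty, closed and convex, then $D_f(\cdot,x)$ has a unique minimizer $P^f_K(x)$ on $K$, and*
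$$D_f(z,P_K^f(x))+D_f(P^f_K(x),x)\le D_f(z,x),\qquad\forall z\in K.$$

*Proof.* For $\|h\|\le1$, the inequality $D_f(v+h,u)\ge0$ reads
$$\langle h,\nabla f(u)\rangle\le D_f(v,u)+f(v+h)-f(v).$$
This proves (a). Taking $v=u$ shows that $\nabla f$ is bounded on bounded sets. The gradient of a continuous convex Gâteaux differentiable function is also norm-to-weak* continuous, so $D_f$ is continuous. Positivity follows by applying the last part of (F) to a constant sequence.

Hence $D_f(\cdot,x)$ is strictly convex, continuous and coercive, and it has a unique minimizer on $K$. The first-order optimality condition and (1) give (c). □

The last part of (F) follows from the other parts if $f$ is totally convex on bounded sets. Indeed, if $D_f(x,y_n)\to0$, then $\{\nabla f(y_n)\}$ is bounded by the proof of (a). The inequality $\langle y_n,\nabla f(y_n)\rangle\ge f(y_n)-f(0)$ and strong coercivity then bound $\{y_n\}$, so total convexity applies. Thus the functions used in [7] satisfy (F). They also satisfy (U), since a convex function that is bounded and uniformly Fréchet differentiable on bounded sets has a gradient that is uniformly continuous on bounded sets [18].

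Moreover, $D_f(x,y)\ge f(x)+f(y)-2f(\frac{x+y}2)$. So (F) holds for half the square of any smooth, locally uniformly convex equivalent norm. Every reflexive space has such a norm [9, Chapter VII].

**Lemma 1.2.** *Let $f$ satisfy (F) and let $g$ satisfy (R-1)–(R-4).*

*(a) [19, Lemma 1] For $x\in E$ and $r>0$, there is $y\in C$ such that*
$$rg(y,z)+\langle z-y,\nabla f(y)-\nabla f(x)\rangle\ge0,\qquad\forall z\in C.$$

*(b) $EP(g)=\{x\in C:g(z,x)\le0,\ \forall z\in C\}$. In particular, $EP(g)$ is closed and convex.*

*Proof of (b).* One inclusion follows from (R-3). For the other, suppose $g(z,x)\le0$ for all $z\in C$, and put $z_s=sz+(1-s)x$ for $0<s<1$. Then
$$0=g(z_s,z_s)\le sg(z_s,z)+(1-s)g(z_s,x)\le sg(z_s,z).$$
Dividing by $s$ and using (R-2) gives $g(x,z)\ge0$. □

**Lemma 1.3.** *Let $f$ satisfy (F), and let $\gamma\ge0$ be such that $\gamma D_f(x,y)\le D_f(y,x)$ on $C\times C$. Then $\kappa(0)=1$ and*
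$$\kappa(t)\ge1+(1+\gamma)\frac t{1-t}.$$
*If $E$ is a Hilbert space and $f=\|\cdot\|^2/2$, then $\kappa(t)=(1+t)/(1-t)$.*

*Proof.* In (4) we have $w-v=\frac t{1-t}(v-u)$. Hence (1) gives
$$D_f(w,u)-D_f(w,v)=D_f(v,u)+\frac t{1-t}\langle v-u,\nabla f(v)-\nabla f(u)\rangle. \tag{5}$$
The last pairing equals $D_f(v,u)+D_f(u,v)$, and all the assertions follow. □

The value $\gamma=0$ is always allowed. The best $\gamma$ is the symmetry coefficient of [3], taken over $C$.

For $2\le q<\infty$ and $L>1$, put
$$k^*(q,L)=\frac{(q-1)(L^q-1)}{(q-1)L^q-qL^{q-1}+1}.$$
In particular, $k^*(2,L)=(L+1)/(L-1)$. The function $\|\cdot\|^q/q$ on $\ell^q$ satisfies (F) and (U), since $\ell^q$ is uniformly convex and uniformly smooth.

**Lemma 1.4.** *Let $2\le q<\infty$ and $\psi(s)=|s|^q/q$.*

*(a) There is a nondecreasing function $\mu:[0,\infty)\to(0,1)$ such that*
$$D_\psi(a,b)=\mu(b/a)\,(b-a)(\psi'(b)-\psi'(a)),\qquad a>0,\ b\ge0.$$
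*Moreover, $k^*(q,L)=1+\dfrac1{(L-1)\mu(L)}$.*

*(b) If $f=\|\cdot\|^q/q$ and $C$ is the positive cone of $\ell^q$, then $\kappa(t)=k^*(q,1/t)$ for $0<t<1$.*

*Proof.* (a) Taylor's formula gives
$$D_\psi(a,b)=(b-a)^2\int_0^1\theta\,\psi''(a+\theta(b-a))\,d\theta .$$
The same integral without the factor $\theta$ gives $(b-a)(\psi'(b)-\psi'(a))$. So the identity holds with
$$\mu(\lambda)=\frac{\int_0^1\theta(1-\theta+\theta\lambda)^{q-2}\,d\theta}{\int_0^1(1-\theta+\theta\lambda)^{q-2}\,d\theta}.$$
If $\lambda<\lambda'$, the function $\big((1-\theta+\theta\lambda')/(1-\theta+\theta\lambda)\big)^{q-2}$ is nondecreasing in $\theta\in(0,1)$. Chebyshev's integral inequality, with weight $(1-\theta+\theta\lambda)^{q-2}$, therefore gives $\mu(\lambda)\le\mu(\lambda')$. Taking $a=1$ and $b=L$, we get
$$(L-1)\mu(L)=\frac{(q-1)L^q-qL^{q-1}+1}{q(L^{q-1}-1)},$$
which is the formula for $k^*$.

(b) Let $w,u,v$ be as in (4). Since $w_j\ge0$, we have $0\le u_j\le v_j/t$ in each coordinate. Coordinates with $v_j=0$ have $u_j=0$ and contribute nothing. By (a),
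$$\langle v-u,\nabla f(v)-\nabla f(u)\rangle=\sum_{v_j>0}\frac{D_\psi(v_j,u_j)}{\mu(u_j/v_j)}\ge\frac{D_f(v,u)}{\mu(1/t)},$$
with equality when $w=0$. By (5), $\kappa(t)=1+\frac{t}{(1-t)\mu(1/t)}=k^*(q,1/t)$. □

The last lemma prepares the lower bound. A *deterministic method* accesses an unknown mapping through evaluations only. At step $n$ it chooses a query point, receives the value of the mapping there, and produces an output $o_n$. Queries and outputs are arbitrary functions of the answers already received; no continuity or computability is required. Methods with finitely many evaluations per step are included, by repeating outputs. The proof below is a diagonal argument of the kind used for identification in the limit [13].

**Lemma 1.5.** *Let $2\le q<\infty$. For every deterministic method there is a $1$-Lipschitz function $\varphi:\ell^q\to[0,1]$ with exactly one zero, lying in the positive cone, such that the outputs on $\varphi$ do not converge weakly to that zero.*

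*Proof.* A *node* is a finite sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of positive integers, of length $|\sigma|=m\ge0$. A *tree* is a nonempty set of nodes closed under taking initial segments. A *branch* of a tree is an infinite sequence $\beta$ whose initial segments $\beta|m$ all belong to the tree. With $\{e_j\}$ the unit vectors, put
$$c_\sigma=\frac14\sum_{j=1}^{|\sigma|}8^{1-j}e_{\sigma_j},\qquad p_\beta=\frac14\sum_{j=1}^\infty8^{1-j}e_{\beta_j}.$$
Let $B_\sigma$ be the open ball with centre $c_\sigma$ and radius $8^{-|\sigma|}$. Let $B'_\sigma$ be the closed concentric ball of half that radius.

The balls $B_{\sigma'}$ of the children $\sigma'$ of $\sigma$ are pairwise disjoint and lie in $B'_\sigma$. Consequently the shells $B_\sigma\setminus B'_\sigma$ are pairwise disjoint. Also $\bigcap_mB_{\beta|m}=\bigcap_mB'_{\beta|m}=\{p_\beta\}$, and distinct sequences $\beta$ give distinct points $p_\beta$. The first coordinate of $p_\beta$ is at least $1/4$ if $\beta_1=1$, and at most $1/28$ if $\beta_1=2$.

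For a tree $\tau$, define
$$b_\sigma(x)=\min\Big\{\tfrac128^{-|\sigma|},\ \max\{0,\,8^{-|\sigma|}-\|x-c_\sigma\|\}\Big\},\qquad \varphi_\tau=\frac47-\sum_{\sigma\in\tau}b_\sigma .$$
At any point, at most one node of each length contributes to the sum, and $\sum_{m\ge0}\frac128^{-m}=\frac47$. Hence $0\le\varphi_\tau\le\frac47$, and the zeros of $\varphi_\tau$ are exactly the points $p_\beta$ with $\beta$ a branch of $\tau$.

Along a line segment, each $b_\sigma$ is $1$-Lipschitz. Outside its shell it takes its minimum or maximum value, so its derivative vanishes almost everywhere there. Its variation is therefore at most the length of the part of the segment inside the shell. Since the shells are disjoint, $\varphi_\tau$ is $1$-Lipschitz.

Suppose that some method converges weakly to the zero of $\varphi_\tau$ for every tree $\tau$ with exactly one branch. Let $Q$ be the set of all points that it queries in its runs on finite trees. This set is countable.

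*Claim.* Let $U$ be a finite tree and let $p_\beta\notin Q$. Put $\tau_m=U\cup\{\beta|l:l\le m\}$ and $\tau=\bigcup_m\tau_m$. For each $N$, the runs on $\tau$ and $\tau_m$ agree in their first $N$ steps for all large $m$.

We argue by induction on $N$. If the first $N-1$ answers agree for large $m$, then the $N$th query $x$ is common to these runs, so $x\in Q$. Thus $x\ne p_\beta$, and $x\notin B_{\beta|l}$ for large $l$. Hence $\varphi_\tau(x)=\varphi_{\tau_m}(x)$ for large $m$, which proves the claim.

We now construct finite trees $U_0\subset U_1\subset\cdots$ and integers $0=N_0<N_1<\cdots$, starting from $U_0=\{\emptyset,(1),(2)\}$. At stage $j\ge1$ we proceed as follows.

1. If $j$ is odd, let $\sigma$ be the longest node of $U_{j-1}$ beginning with $1$; such nodes always form a chain. If $j$ is even, let $\sigma=(2)$.
2. Choose a child $\sigma'\notin U_{j-1}$ of $\sigma$ whose ball contains none of the first $N_{j-1}$ queries of the run on $U_{j-1}$. This is possible because the children have disjoint balls.
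3. Choose $\beta$ extending $\sigma'$ with $p_\beta\notin Q$. This is possible because there are uncountably many extensions.
4. The tree $\tau=U_{j-1}\cup\{\beta|l:l\ge0\}$ has the single branch $\beta$, so the outputs on $\tau$ converge weakly to $p_\beta$. Choose $N_j>N_{j-1}$ such that the first coordinate of $o_{N_j}$ is above $1/5$ if $j$ is odd, and below $1/10$ if $j$ is even.
5. By the claim, choose $U_j=\tau_m$, with $m\ge|\sigma'|$, so that the runs on $U_j$ and $\tau$ agree in their first $N_j$ steps.

Every node added at stage $j$ extends $\sigma'$, so its ball avoids the first $N_{j-1}$ queries. By induction, no node added after stage $j$ changes the first $N_j$ steps of the run on $U_j$. Therefore the run on $\tau^*=\bigcup_jU_j$ agrees with the run on $U_j$ in these steps, for every $j$. Its outputs do not converge weakly, because their first coordinates oscillate.

However, $\tau^*$ has exactly one branch. The nodes beginning with $1$ form an infinite chain, while each child of $(2)$ receives finitely many descendants, all at a single stage. This is a contradiction. □

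## 2. Main results

We begin with the convergence theorem and then show that its range of constants cannot be enlarged in general.

**Theorem 2.1.** *Let $E$ be a real reflexive Banach space, let $C\subset E$ be closed and convex with more than one point, and let $f$ satisfy (F). Let $I$ be any nonempty index set. For each $i\in I$, let $g_i$ satisfy (R-1)–(R-4), and let $r_{n,i}>0$ with $\limsup_{n\to\infty}r_{n,i}>0$. Let $T_i:C\to CB(C)$ be a Bregman $k_i$-quasi-pseudocontraction, and let $t_i\in[0,1)$ satisfy*
$$k_i<\kappa(t_i)$$
*together with one of the following conditions:*

*(a) $t_i=0$ and $T_i$ is closed;*

*(b) $t_i>0$, and $T_i$ is single-valued and $L_i$-Lipschitz with $t_iL_i<1$;*

*(c) $t_i>0$, $T_i$ is $L_i$-Lipschitz with $t_iL_i<1$, and $f$ satisfies (U).*

*Assume that $\Omega:=\bigcap_{i\in I}\big(F(T_i)\cap EP(g_i)\big)\neq\emptyset$. Let $\{x_n\}$ be generated by*
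$$\begin{cases}
x_0\in E,\quad C_1=C,\quad x_1=P^f_C(x_0),\quad v_{1,i}=x_1,\\[2pt]
u_{n,i}\in T_iv_{n,i},\\[2pt]
y_{n,i}\in C,\quad r_{n,i}g_i(y_{n,i},z)+\langle z-y_{n,i},\nabla f(y_{n,i})-\nabla f(x_n)\rangle\ge0,\quad\forall z\in C,\\[2pt]
C_{n+1}=\big\{z\in C_n:\ D_f(z,u_{n,i})\le D_f(z,v_{n,i})+k_iD_f(v_{n,i},u_{n,i})\\
\hspace{8em}\text{and }D_f(z,y_{n,i})\le D_f(z,x_n),\ \forall i\in I\big\},\\[2pt]
x_{n+1}=P^f_{C_{n+1}}(x_0),\\[2pt]
v_{n+1,i}=(1-t_i)x_{n+1}+t_iu_{n,i}.
\end{cases} \tag{6}$$
*In case (c), for $n\ge2$, choose $u_{n,i}$ so that*
$$\|u_{n,i}-u_{n-1,i}\|\le \operatorname{dist}(u_{n-1,i},T_iv_{n,i})+1/n. \tag{7}$$
*Then $\Omega$ is closed and convex, and $\{x_n\}$ converges strongly to $P^f_\Omega(x_0)$.*

*Moreover, suppose that the assumptions that the $T_i$ are quasi-pseudocontractions and that $\Omega\ne\emptyset$ are replaced by*
$$S:=\bigcap_{i\in I}\big(K_{k_i}(T_i)\cap EP(g_i)\big)\ne\emptyset .$$
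*Then $\{x_n\}$ still converges strongly to a point of $\Omega$.*

*Proof.* The main hypotheses give $\emptyset\ne\Omega\subset S$. Until the last step we assume only that $S\neq\emptyset$.

*Step 1. The algorithm is well defined and $S\subset C_n$.*

Suppose that $C_n$ is closed and convex, that $S\subset C_n$, and that $v_{n,i}\in C$ for all $i$. The points $y_{n,i}$ exist by Lemma 1.2(a). Both inequalities defining $C_{n+1}$ are affine in $z$, so $C_{n+1}$ is closed and convex.

Let $p\in S$. It satisfies the first inequality by (2). By (R-3) and the definition of $y_{n,i}$,
$$r_{n,i}\,g_i(z,y_{n,i})\le\langle z-y_{n,i},\nabla f(y_{n,i})-\nabla f(x_n)\rangle,\qquad\forall z\in C. \tag{8}$$
For $z=p$ the left side is nonnegative. So (1) gives
$$D_f(p,y_{n,i})+D_f(y_{n,i},x_n)\le D_f(p,x_n),$$
and $p\in C_{n+1}$. Hence $x_{n+1}$ exists, and $v_{n+1,i}\in C$ by convexity.

*Step 2. The sequence $\{x_n\}$ converges strongly.*

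Let $C_\infty=\bigcap_nC_n\supset S$ and $\hat x=P^f_{C_\infty}(x_0)$. The sequence $\{D_f(x_n,x_0)\}$ is nondecreasing and bounded above by $D_f(\hat x,x_0)$. By strong coercivity, $\{x_n\}$ is bounded. It has a weak cluster point $\bar x$, which lies in every $C_n$. Weak lower semicontinuity gives
$$D_f(\hat x,x_0)\le D_f(\bar x,x_0)\le\lim_{n\to\infty}D_f(x_n,x_0)\le D_f(\hat x,x_0).$$
By Lemma 1.1(c),
$$D_f(\hat x,x_n)\le D_f(\hat x,x_0)-D_f(x_n,x_0)\to0 .$$
Therefore $x_n\to\hat x$ by (F).

In Steps 3 and 4 we fix $i\in I$ and omit it from the notation.

*Step 3. $\hat x\in EP(g)$.*

Since $\hat x\in C_{n+1}$, we have $D_f(\hat x,y_n)\le D_f(\hat x,x_n)\to0$. Thus $y_n\to\hat x$. The sequence $\nabla f(y_n)-\nabla f(x_n)$ is then bounded and weak* null, so the right side of (8) tends to zero for each $z\in C$.

Pass to a subsequence along which $r_n$ is bounded away from zero. By (R-4), $g(z,\hat x)\le0$ for all $z\in C$. Lemma 1.2(b) gives $\hat x\in EP(g)$.

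*Step 4. $\hat x\in F(T)$.*

*Case (a).* Here $v_n=x_n$ and $k<\kappa(0)=1$. Apply Lemma 1.1(a) to $B=\{x_n:n\ge1\}$. Since $x_{n+1}\in C_{n+1}$, the form (3) of the first inequality gives
$$(1-k)D_f(x_n,u_n)\le\langle x_n-x_{n+1},\nabla f(x_n)-\nabla f(u_n)\rangle\le\|x_n-x_{n+1}\|\big(D_f(x_n,u_n)+2M\big).$$
Hence $D_f(x_n,u_n)\to0$, and $\{\nabla f(u_n)\}$ is bounded. It follows that
$$D_f(\hat x,u_n)=D_f(x_n,u_n)+f(\hat x)-f(x_n)-\langle\hat x-x_n,\nabla f(u_n)\rangle\to0 .$$
So $u_n\to\hat x$, and closedness gives $\hat x\in T\hat x$.

For the other two cases, apply (4) to the points $w=x_{n+1}$, $u=u_n$ and $v=v_{n+1}$, and then use $x_{n+1}\in C_{n+1}$. This gives
$$D_f(x_{n+1},v_{n+1})+\kappa(t)D_f(v_{n+1},u_n)\le D_f(x_{n+1},u_n)\le D_f(x_{n+1},v_n)+kD_f(v_n,u_n). \tag{9}$$
The first inequality is trivial if $x_{n+1}=u_n$. We also use the fact that a nonnegative sequence with $a_{n+1}\le tLa_n+\delta_n$ is bounded if $\{\delta_n\}$ is bounded, and tends to zero if $\delta_n\to0$.

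*Case (b).* The mapping $z\mapsto(1-t)\hat x+tTz$ is a contraction of $C$. Let $v$ be its fixed point. Then
$$\|v_{n+1}-v\|\le tL\|v_n-v\|+(1-t)\|x_{n+1}-\hat x\|.$$
So $v_n\to v$ and $u_n\to Tv$. Passing to the limit in (9) gives $(\kappa(t)-k)D_f(v,Tv)\le0$. Hence $v=Tv$, and the equation $v=(1-t)\hat x+tTv$ yields $\hat x=v\in F(T)$.

*Case (c).* Put $b=\sup\{\|u\|:u\in Tx_1\}<\infty$. The Lipschitz condition gives $\|u_n\|\le b+L\|v_n-x_1\|$. Therefore
$$\|v_{n+1}\|\le tL\|v_n\|+\|x_{n+1}\|+b+L\|x_1\|,$$
and $\{v_n\}$ and $\{u_n\}$ are bounded. By (7),
$$\|v_{n+1}-v_n\|\le tL\|v_n-v_{n-1}\|+(1-t)\|x_{n+1}-x_n\|+t/n,$$
so $\|v_{n+1}-v_n\|\to0$.

Under (U), $D_f$ is uniformly continuous on bounded subsets of $E\times E$. Replacing $v_{n+1}$ by $v_n$ on the left of (9) thus produces an error that tends to zero. We obtain
$$\limsup_{n\to\infty}\,(\kappa(t)-k)D_f(v_n,u_n)\le0 .$$
By total convexity on bounded sets, $\|v_n-u_n\|\to0$. Now
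$$(1-t)(x_{n+1}-v_n)=(v_{n+1}-v_n)+t(v_n-u_n)\to0 .$$
Thus $v_n\to\hat x$ and $u_n\to\hat x$. Finally,
$$\operatorname{dist}(\hat x,T\hat x)\le\|\hat x-u_n\|+L\|v_n-\hat x\|\to0,$$
and $T\hat x$ is closed. Hence $\hat x\in F(T)$.

*Step 5. Identification of the limit.*

Since $i$ was arbitrary, $\hat x\in\Omega$. This proves the last assertion of the theorem. Since $S\subset C_\infty$, we also have
$$D_f(\hat x,x_0)\le D_f(p,x_0),\qquad\forall p\in S. \tag{10}$$
Running the algorithm from $x_0=p\in S$ gives $\hat x=p$ by (10). Hence $S\subset\Omega$.

Under the main hypotheses $\Omega\subset S$ as well. So $\Omega=S$ is closed and convex, and (10) says that $\hat x=P^f_\Omega(x_0)$. □

Taking $t_i=0$ solves the problem of [7, Theorem 2.1] without uniform differentiability or total convexity on bounded sets. The Mann parameters used there are not needed.

**Corollary 2.2.** *Let $E$, $C$, $f$, $g_i$ and $r_{n,i}$ be as in Theorem 2.1. Let each $T_i$ be a closed Bregman $k_i$-quasi-pseudocontraction with $k_i<1$, and assume that $\Omega\ne\emptyset$. Then (6), with $t_i=0$, converges strongly to $P^f_\Omega(x_0)$.*

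For $k_i\ge1$ there is a sufficient condition that does not require computing $\kappa$.

**Corollary 2.3.** *Let $E$, $C$, $f$, $g_i$ and $r_{n,i}$ be as in Theorem 2.1, and let $\gamma$ be as in Lemma 1.3. Let each $T_i$ be an $L_i$-Lipschitz Bregman $k_i$-quasi-pseudocontraction with*
$$(k_i-1)(L_i-1)<1+\gamma .$$
*Assume that $\Omega\ne\emptyset$, and that $f$ satisfies (U) if some $T_i$ with $k_i\ge1$ is not single-valued. Then the $t_i$ can be chosen so that (6) converges strongly to $P^f_\Omega(x_0)$.*

*Proof.* If $k_i<1$, take $t_i=0$; a Lipschitz mapping with closed values is closed. If $k_i\ge1$, the hypothesis is equivalent to $L_i(k_i-1)<k_i+\gamma$. So there is $t_i<1$ with
$$t_i>\frac{k_i-1}{k_i+\gamma}\quad\text{and}\quad t_iL_i<1 .$$
The first inequality and Lemma 1.3 give $k_i<\kappa(t_i)$. Theorem 2.1 applies. □

**Example 2.4.** On the complex plane with $f=|\cdot|^2/2$, let $Tz=2e^{\mathrm i\theta}z$, where $\cos\theta=3/4$. Then $|Tz|^2-|z|^2=3|z|^2$ and $|z-Tz|^2=2|z|^2$. The least constant in (2) is $k=3/2$, so $T$ is outside every class with $k\le1$. Corollary 2.3 applies with $L=2$.

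Call a class of mappings *solvable* if there is one deterministic method whose outputs converge weakly to a fixed point for every member of the class. The method may use $f$, $C$ and the constants defining the class. For a multi-valued mapping, an evaluation returns the whole set of values.

**Theorem 2.5.** *Let $2\le q<\infty$, $E=\ell^q$ and $f=\|\cdot\|^q/q$. Let $C$ be the positive cone; if $q=2$, $C$ may also be the whole space. Let $k\ge0$ and $L>1$.*

*(i) The class of $L$-Lipschitz Bregman $k$-quasi-pseudocontractions $T:C\to CB(C)$ is solvable if and only if $k<k^*(q,L)$.*

*(ii) The class of closed Bregman $k$-quasi-pseudocontractions $T:C\to CB(C)$ is solvable if and only if $k<1$.*

*In the solvable cases, algorithm (6) converges in norm. In the other cases, even the members with exactly one fixed point form an unsolvable class, and in (i) they may be taken single-valued. These negative statements also hold for $C=\ell^q$, for every $q\in[2,\infty)$.*

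*Proof.* Suppose that $k<k^*(q,L)$. By continuity of $k^*(q,\cdot)$ and Lemmas 1.3 and 1.4(b), there is $t\in(0,1/L)$ with $k<\kappa(t)$. Theorem 2.1, with one mapping and $g=0$, proves sufficiency in (i). Sufficiency in (ii) is Corollary 2.2.

For necessity, let $C$ be the positive cone or the whole space. Write the points of $\ell^q$ as $(s,x)$, where $s$ is the first coordinate and $x\in\ell^q$ collects the others. Let $\varphi:\ell^q\to[0,1]$ be $1$-Lipschitz with a unique zero $z$, lying in the positive cone.

(i) Let $k\ge k^*(q,L)$, and define
$$\varepsilon=(1-L^{-q})^{1/q},\qquad h(s,x)=\big(|s|^q+\varepsilon^q\varphi(x)^q\big)^{1/q},\qquad T_\varphi(s,x)=\big(s+(L-1)h(s,x),\,x\big).$$
Then $T_\varphi$ maps $C$ into $C$, and its only fixed point is $p=(0,z)$.

The function $(s,\xi)\mapsto s+(L-1)(|s|^q+|\xi|^q)^{1/q}$ is $L$-Lipschitz for the $q$-norm on $\mathbb R^2$. Hence
$$\begin{aligned}\|T_\varphi(s,x)-T_\varphi(\tilde s,\tilde x)\|^q&\le L^q\big(|s-\tilde s|^q+\varepsilon^q\|x-\tilde x\|^q\big)+\|x-\tilde x\|^q\\&=L^q\big(|s-\tilde s|^q+\|x-\tilde x\|^q\big).\end{aligned}$$
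So $T_\varphi$ is $L$-Lipschitz.

Put $s'=s+(L-1)h(s,x)\ge s$. Since $T_\varphi$ changes only the first coordinate, inequality (3) at the point $(s,x)$ reads
$$s\,(\psi'(s')-\psi'(s))\le(k-1)D_\psi(s,s'). \tag{11}$$
For $s\le0$ this holds because $k>1$. For $s>0$ we have $\lambda:=s'/s\ge L$. Lemma 1.4(a) gives
$$D_\psi(s,s')=(\lambda-1)\mu(\lambda)\,s\,(\psi'(s')-\psi'(s)),$$
and
$$(k-1)(\lambda-1)\mu(\lambda)\ge(k^*(q,L)-1)(L-1)\mu(L)=1 .$$
Thus (11) holds, and $T_\varphi$ is a Bregman $k$-quasi-pseudocontraction.

The value $T_\varphi(s,x)$ is determined by $(s,x)$ and the number $\varphi(x)$. A method that solved all the $T_\varphi$ would therefore give a method converging weakly to the zero of every such $\varphi$. This contradicts Lemma 1.5.

(ii) Let $k\ge1$, and define
$$T(s,x)=\big\{(1-\delta\varphi(x),\,x):\ \delta\in\{-1,1\},\ \delta(s-1)\ge0\big\}.$$
The values of $T$ are subsets of $C$ with one or two points. Its graph is closed because $\varphi$ is continuous.

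Let $(s',x)\in T(s,x)$. If $s>1$, then $s'\le1<s$, and if $s<1$, then $s'\ge1>s$. So the only fixed point is $p=(1,z)$. For this $p$, the left side of (3) equals $(1-s)(\psi'(s)-\psi'(s'))$, which is nonpositive. Hence $T$ is a closed Bregman $k$-quasi-pseudocontraction. Its values are again determined by $(s,x)$ and $\varphi(x)$, and Lemma 1.5 applies. □

The Hilbert space case has a consequence for weak Minty problems. Here solvability refers to weak convergence to a zero.

**Corollary 2.6.** *Let $\Lambda>0$ and $\rho\ge0$. Consider the $\Lambda$-Lipschitz operators $A:\ell^2\to\ell^2$ that have a zero and satisfy $\langle Ax,x-p\rangle\ge-\rho\|Ax\|^2$ for every $x$ and every zero $p$. This class is solvable if and only if $\rho\Lambda<1$.*

*Proof.* The mapping $T=\mathrm{Id}-A$ is an $L$-Lipschitz $k$-quasi-pseudocontraction with $L=1+\Lambda$ and $k=1+2\rho$. The inequality $k<k^*(2,L)$ is equivalent to $\rho\Lambda<1$, so sufficiency follows from Theorem 2.5.

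If $\rho\Lambda\ge1$, use the mappings $T_\varphi$ with $q=2$. Since $h$ is $1$-Lipschitz, $A=\mathrm{Id}-T_\varphi$ is $\Lambda$-Lipschitz. By (11) it belongs to the class, and Lemma 1.5 applies as before. □

The sufficient range is the one known from [1] in Euclidean space. The necessity confirms the limit conjectured in [12], including the endpoint, in the sense of convergence of deterministic methods in $\ell^2$.

**Remark 2.7.** Theorem 2.5(ii) shows that the restriction $k<1$ in [7] cannot be relaxed under closedness alone, while Theorem 2.1 shows that a Lipschitz condition does relax it. Since $k^*(q,L)\to L/(L-1)$ as $q\to\infty$, the constant $1$ in the condition $(k-1)(L-1)<1$ is the largest that works for all $f$ and $C$ considered here. Exactness of the bound given by $\kappa$ is proved for the settings of Theorem 2.5. We do not claim it for every pair $(f,C)$ or for randomized methods.
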